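# Full Power Down at Most Squares the Age of Information, up to a Constant, in an Energy Harvesting Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting receiver can sleep with its update detector running (partial power down) or switched off (full power down). This paper asks how much freshness the detector can be worth. Time is slotted, energy arrivals are Bernoulli, and updates come from any stationary ergodic source independent of the energy. Let $\Delta_P$ and $\Delta_F$ be the optimal average ages, in slots, in the two modes. We prove that $\Delta_F\le4\Delta_P^2$ for every battery size $B_{max}$. We then study the worst case of $\Delta_F/\Delta_P^2$ over sources and harvesting rates as $\Delta_P$ grows. It is exactly $\max_{x>0}4\tanh^2(x/2)/x\approx1.165$ for $B_{max}=1$ and exactly $1$ for $B_{max}=\infty$. For a large fixed finite battery it is $4-\Theta(1/B_{max})$.

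## I. Introduction

A sensor node living on harvested energy must keep its radio off much of the time, and it loses the status updates that arrive meanwhile. Rafiee and Ozel [1] studied the resulting age of information (AoI) under two kinds of sleep. In *partial power down* (P), a detector announces each update and the node chooses whether to pay for it. In *full power down* (F), the node pays for a slot before learning whether it holds an update. For a memoryless source, they evaluated age-threshold schemes in both modes with $B_{max}=1$ and $B_{max}=\infty$.

A designer deciding whether to install the detector needs a direct relation between the modes. *If the node can keep its age below $z$ with the detector, what can it guarantee without one?* The answer should allow sources with memory, since sensor traffic is often bursty or nearly periodic.

Existing works mainly optimize within one statistical model. Optimal generate-at-will policies are found in [2]–[4], and receiver sleep is studied further in [5], [6]. Mode (F) is equivalent to transmission over an ON/OFF channel with acknowledgments but no channel sensing. That problem is treated in [7] for independent erasures and in [8] for a Gilbert–Elliott channel. The benefit of channel knowledge in network scheduling is considered in [9]. A quadratic effect of another kind is known in neighbor discovery, where latency grows as the inverse square of the duty cycle [10]. We know of no earlier bound on the optimal age in one mode in terms of that in the other.

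In this paper, we prove such a bound for all stationary ergodic sources under Bernoulli harvesting. The bound is quadratic, and we find its exact leading constant in both battery cases of [1]. The extremal sources are regular enough to keep a (P) receiver fresh, but lose their phase too often for an (F) receiver to track them. Large finite batteries have a constant near $4$, while the unlimited battery has constant $1$. Hence the infinite battery idealization can understate the worst-case loss by a factor approaching four.

## II. The Model

We use the model of [1] with a general source, and abbreviate $B_{max}$ to $B\in\{1,2,\dots,\infty\}$.

### A. Information Update Model

The source $(S_t)_{t\in\mathbb Z}$ is a stationary ergodic binary process with $\lambda=\mathbb P[S_t=1]>0$. Slot $t$ holds an update when $S_t=1$. The age is $\Delta_t=t-u(t)$, where $u(t)$ is the slot of the latest received update and $u(0)=0$. The average AoI of a policy is
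$$\limsup_{h\to\infty}\frac1h\sum_{t=0}^{h-1}\mathbb E\left[\Delta_t+\tfrac12\right].$$
We call a sum of terms $\Delta_t+\frac12$ an *area*. An interval of length $T$ between receptions has area $T^2/2$, as in [1].

Let $L_k$ be the sum of the $k$ inter-update gaps following slot $0$, conditioned on $S_0=1$. Put
$$m_k=\lambda\,\mathbb E[L_k^2]/k^2,\qquad \Delta_{on}=m_1/2 .$$
Here $\Delta_{on}$ is the age of a receiver that never sleeps, and we assume it is finite. Minkowski's inequality gives $m_k\le m_1$.

### B. Energy Model

Energy arrivals $E_t$ are i.i.d. Bernoulli($q$), $0<q\le1$, independent of the source. The battery is empty at time $0$. The node listens in slot $t$ if $D_t=1$, subject to
$$D_t\le B_t,\qquad B_{t+1}=\min\{B_t-D_t+E_{t+1},B\}.$$
An update is received when $S_t=D_t=1$.

Policies may randomize and may depend on $q$ and on the law of the source. They observe energy arrivals up to and including slot $t$. A (P) policy also observes the source up to and including slot $t$. An (F) policy observes the source only in earlier slots in which it listened. Let $\Delta_P$ and $\Delta_F$ be the infima of the average AoI over the two classes.

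### C. The Price of Full Power Down

Define
$$\Phi_B(z)=\sup\{\Delta_F:\ \Delta_P\le z\},$$
where the supremum is over sources and harvesting rates, and both receivers have battery size $B$. Let $\omega=2.17731\ldots$ be the positive root of $\sinh\omega=2\omega$, and let
$$\kappa=\max_{x>0}\frac{4\tanh^2(x/2)}{x}=\frac{4\tanh^2(\omega/2)}{\omega}=1.16516\ldots$$

**Theorem.** *In the model above, $\Delta_F\le4\Delta_P^2$ for every source, $q$ and $B$. Moreover:*

1. *If $B=1$, then $\Delta_F\le\kappa\Delta_P^2+23\Delta_P$, and $\Phi_1(z)/z^2\to\kappa$ as $z\to\infty$.*
2. *There is an absolute constant $c_1>0$ such that, for each finite $B$,*
$$\frac{4}{(1+1.6/B)^2}\le\liminf_{z\to\infty}\frac{\Phi_B(z)}{z^2}\le\limsup_{z\to\infty}\frac{\Phi_B(z)}{z^2}\le4-\frac{c_1}{B}.$$
3. *If $B=\infty$, then $\Delta_F\le\Delta_P^2+\frac32\Delta_P$, and $\Phi_\infty(z)/z^2\to1$ as $z\to\infty$.*

*The lower bounds on $\Phi_B$ already hold for renewal sources.*

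### D. Basic Bounds

By Cauchy–Schwarz, an interval of $\ell$ slots with $N$ receptions after its first slot has
$$\text{area}\ \ge\ \frac{\ell^2}{2(N+1)}.\tag{1}$$
Each reception uses an energy unit, and no policy beats the always-on receiver. Jensen's inequality therefore gives
$$\Delta_P\ge\max\{\Delta_{on},\,1/(2q)\}.\tag{2}$$

The (F) policy $D_t=E_t$ keeps each update independently with probability $q$. Its stationary reception process has rate $\lambda q$ and gap $L_G$, where $G$ is an independent geometric variable with mean $1/q$. Thus
$$\Delta_F\le\frac q2\,\mathbb E[G^2m_G]\le\frac{2\Delta_{on}}q\le4\Delta_P^2.\tag{3}$$

Better constants require lower bounds on $\Delta_P$ in terms of $m_k$. We obtain them by conditioning on the whole source and cutting it into *blocks* of $k$ consecutive gaps. There are $k$ possible offsets for this partition.

**Lemma 1.** *Let $a,b\ge0$. Suppose that, for every source realization, offset and $J$, the conditional expected area of the first $J$ blocks is at least $\sum_{j\le J}(a\ell_j+b\ell_j^2/k)-C$. Here $\ell_j$ are the block lengths and $C$ is a constant. Then the average AoI is at least $a+bm_k$.*

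*Proof.* Apply the hypothesis to the blocks completed by time $h$, average over the offsets, and divide by $h$. By the ergodic theorem for the gap sequence, the bound converges almost surely to $\frac\lambda k\mathbb E[aL_k+bL_k^2/k]=a+bm_k$. Fatou's lemma finishes the proof. ∎

### E. A Periodic Source with Clock Resets

One family of sources gives all our lower bounds on $\Phi_B$. A counter modulo $n$ advances by one in each slot. Independently in each slot, with probability $n^{-3/2}$, it is instead *reset* to a uniform value. The source $S^{(n)}$ emits an update whenever the stationary counter is zero. This is a renewal source of rate $1/n$.

Its gap $X$ satisfies $\mathbb P[X\ne n]\le n^{-1/2}$ and $\mathbb P[X>jn]\le n^{-j/2}$, because any $n$ consecutive slots without a reset contain an update. Hence $X/n\to1$ in $L^2$, and $\Delta_{on}\sim n/2$.

Resets divide time into *epochs*. Given the reset times, the updates of each epoch occupy a uniform residue class modulo $n$, independently across epochs.

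For finite $B$, consider the (P) policy that accepts every update it can afford, as in [11]. Let $Y_i$ and $A_i$ be the battery level and age just after the $i$th update slot. Let $K_i$ be the energy harvested during the preceding gap $X_i$. Then
$$A_i=(A_{i-1}+X_i)\mathbf 1\{Y_{i-1}=0,\ K_i=0\},$$
and $A_{i-1}>0$ implies $Y_{i-1}=0$. The area of gap $i$ is $X_i^2/2+A_{i-1}X_i$. Taking stationary expectations in this regenerative process, with $\pi_0=\mathbb P[Y=0]$, gives
$$\Delta_P\le\Delta_{on}+\mathbb E[A]=\Delta_{on}+\pi_0\frac{\mathbb E[X(1-q)^X]}{1-\mathbb E[(1-q)^X]}.\tag{4}$$

## III. The Price of Full Power Down for $B_{max}=1$

### A. Partial Power Down

Assume $q<1$ and put $\delta=-\ln(1-q)$. Define
$$\beta=\frac1{4\tanh(\omega/2)}=0.31391\ldots,\qquad\alpha=\beta\omega=0.68349\ldots,$$
so that $4\alpha\beta=1/\kappa$. Our goal is to show that, for every source and every $k>11$,
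$$\Delta_P\ge\left(1-\frac{11}k\right)\left(\frac\alpha\delta+\beta m_k\right).\tag{5}$$

Fix a source realization and a policy. In this subsection, durations and ages are multiplied by $\delta$, and areas by $\delta^2$. An interval of length $x$ then contains no energy arrival with probability $e^{-x}$.

**The gain from dropping packets.** Consider consecutive update times $s_0<\dots<s_k$, with gaps $x_i=s_i-s_{i-1}$ and total length $\ell$. Put $\theta_i=e^{-x_i}$ and $x_0=0$. Let $A_i$ and $H_i\in\{0,1\}$ be the age and battery level just after the decision at $s_i$. The expected area on $[s_0,s_k)$ is
$$Q=\sum_{i=1}^k\left(x_i^2/2+x_i\mathbb E[A_{i-1}]\right).$$

Let $e_i=\mathbb E[A_i(1-H_i)]$. If the battery is empty after $s_{i-1}$ and no energy arrives by $s_i$, it stays empty and the age grows by $x_i$. Hence
$$e_i\ge\theta_i\big(e_{i-1}+x_i(1-\mathbb E[H_{i-1}])\big).$$
Define $R_k=0$ and $R_{i-1}=x_i+\theta_iR_i$. Summation by parts gives
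$$\sum_ix_ie_{i-1}=R_0e_0+\sum_iR_i(e_i-\theta_ie_{i-1}).$$
Combining the last three displays,
$$Q\ge\sum_{i=1}^k\Big(\frac{x_i^2}2+x_i\theta_iR_i-x_i\,\mathbb E\big[(\theta_iR_i-A_{i-1})H_{i-1}\big]\Big).\tag{6}$$
This is a comparison of the performance-difference type [12]. The last term accounts for what the node can gain by declining an affordable update.

A reception empties the battery. Given a reception at $s_i-v$, no energy arrives in $(s_i-v,s_i]$ with probability $e^{-v}$, and then $A_i=v$ and $H_i=0$. The event $\{A_i=v,H_i=1\}$ requires that reception and an energy arrival. Therefore
$$\mathbb P[H_i=1\mid A_i=v]\le1-e^{-v}.$$
Time $0$ counts as a reception here. Since $H_{i-1}=1$ forces $A_{i-1}\ge x_{i-1}$, the expectation in (6) is at most
$$\psi_i=\sup_{v\ge x_{i-1}}(1-e^{-v})(\theta_iR_i-v)_+ .$$

The recursion for $R_i$ yields
$$\sum_i\Big(\frac{x_i^2}2+x_i\theta_iR_i\Big)=\frac{R_0^2}2+\sum_i\frac{1-\theta_i^2}2R_i^2,\qquad \ell=R_0+\sum_i(1-\theta_i)R_i .$$
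Thus, for any $\rho>0$,
$$Q-\rho\ell\ge-\frac{\rho^2}2+\sum_i\Big(\frac{1-\theta_i^2}2R_i^2-\rho(1-\theta_i)R_i-x_i\psi_i\Big).$$
For each fixed $v$, minimize the summand over $R_i\in\mathbb R$. This gives
$$Q\ge\rho\ell-\frac{\rho^2}2\Big(1+\sum_{i=1}^k\big[\tanh(x_i/2)+g_i\big]\Big),\qquad g_i=\sup_{v\ge x_{i-1}}g(x_i,v),\tag{7}$$
where
$$g(x,v)=\frac{2xc}{\rho^2}(\rho\sigma+\eta c-v)_+,\quad c=1-e^{-v},\quad\sigma=\frac1{e^x+1},\quad\eta=\frac{x}{2(e^{2x}-1)}.$$

**Paying for the gain.** The line $\alpha+\beta x$ is tangent at $\omega$ to the convex function $\frac x2\coth\frac x2$. Consequently the concave function
$$\Lambda(x)=\frac{x}{2(\alpha+\beta x)}$$
satisfies $d(x):=\Lambda(x)-\tanh(x/2)\ge0$. Let $T_y$ be the tangent line of $\Lambda$ at $y$. The next lemma lets us charge $g_i$ either to its own gap or, when the preceding gap is short, to that gap.

**Lemma 2.** *Let $\rho\ge3/2$.*

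*(i) For all $x,v\ge0$, $g(x,v)\le\min\{2x/15,\,0.04\}$.*

*(ii) For $x\le0.97$, $d(x)\ge\min\{2x/15,\,0.04\}$.*

*(iii) If $v\ge0.21\rho$, then $g(x,v)\le d(x)$.*

*(iv) If $0.97\le y\le4$, $\rho=2(\alpha+\beta y)$ and $0\le x\le0.21\rho$, then $T_y(x)-\Lambda(x)\ge0.04$.*

*Proof.* (i) We have $v\ge c+c^2/2$ and $\eta=xe^{-x}/(4\sinh x)\le e^{-x}/4$. Maximizing each of the two middle terms below over $c\ge0$ gives
$$c(\rho\sigma+\eta c-v)\le c(\rho\sigma-c)+c^2\Big(\eta-\frac c2\Big)\le\frac{\rho^2\sigma^2}4+\frac{16\eta^3}{27}.$$
Hence $g\le x\sigma^2/2+xe^{-3x}/121$. Since $\sigma\le1/2$, this is at most $2x/15$. The tangent of $e^x$ at $\ln2$ gives $(e^x+1)^2\ge(2x+1.613)^2\ge12.9x$. Therefore $g\le1/25.8+1/(363e)<0.04$.

(ii) For $x\le0.3$, we have $d(x)\ge\Lambda(x)-x/2\ge0.14x$. For larger $x$, we bound $\tanh(x/2)$ above by its tangent lines of slopes $1/2$, $2/5$ and $3/8$, with intercepts rounded up. The difference between $\Lambda$ and a line is concave, so endpoint values suffice:

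| Interval | Line above $\tanh(x/2)$ | Lower bounds on $\Lambda-\text{line}$ at the endpoints |
|---|---|---|
| $[0.3,\,0.6]$ | $0.5x$ | $0.0428,\ 0.0440$ |
| $[0.6,\,0.97]$ | $0.4x+0.0623$ | $0.0417,\ 0.0405$ |
| $[0.97,\,1.45]$ | $0.375x+0.0881$ | $0.0389,\ 0.0048$ |

The first two rows prove (ii).

(iii) By (i) and (ii), we may assume $x\ge0.97$. Then $\sigma\le0.275$ and $\eta\le0.082$. With $w=v/\rho$, the inequality $c\le v$ gives $g\le2xw(\sigma-0.918w)_+$, which is nonincreasing for $w\ge0.21$. The tangent of $e^x$ at $\ln3.59$ gives $x\sigma\le1/3.59$. Hence
$$g\le(0.117-0.0809x)_+ .$$
This convex bound is below $0.0386$ at $x=0.97$ and vanishes for $x\ge1.45$. The third row of the table completes the argument.

(iv) Direct calculation gives
$$T_y(x)-\Lambda(x)=\frac{\omega}{2\beta}\Big(\frac{y-x}{y+\omega}\Big)^2\frac1{x+\omega},\qquad\frac\omega{2\beta}>3.467.$$
Here $x\le0.1319(y+\omega)$. For $y\le1.5$, the expression is at least $3.467(0.1762)^2/2.67>0.04$. For $1.5\le y\le4$, it is at least $3.467(0.27)^2/3>0.04$. ∎

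**The area of a block.** Let $y=\ell/k$ be the mean gap of a block, and put $W=\ell(\alpha+\beta y)$. We compare $Q$ with $W$ in three ranges.

*Case $y>4$.* Here $Q\ge\sum x_i^2/2\ge\ell y/2\ge W$.

*Case $0.3\le y\le4$.* Take $\rho=2(\alpha+\beta y)=y/\Lambda(y)>3/2$. We claim that
$$\sum_i[\tanh(x_i/2)+g_i]\le k\Lambda(y)+0.04.\tag{8}$$
For $y\le0.97$, this follows from concavity of $\tanh$ and parts (i) and (ii).

For $y>0.97$, consider $i\ge2$. If $x_{i-1}\ge0.21\rho$, then $g_i\le d(x_i)$ by (iii). Otherwise $g_i\le T_y(x_{i-1})-\Lambda(x_{i-1})$ by (i) and (iv). Each of these nonnegative allowances is used at most once, and $g_1\le0.04$. The sum is thus at most $\sum_iT_y(x_i)+0.04$, which is (8).

Substituting (8) into (7) and using $\Lambda(y)\ge0.1928$, we obtain
$$Q\ge W-0.52\rho^2=W\Big(1-\frac{1.04}{k\Lambda(y)}\Big)\ge\Big(1-\frac{5.4}k\Big)W.$$

*Case $y<0.3$.* Merge each maximal run of such blocks. Inequality (7) holds for any number of gaps, so we apply it to the whole run with $\rho=30/19$. By (i), each summand is at most $19x_i/30$. A run of length $\ell$ therefore has expected area at least
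$$\tfrac{15}{19}\ell-1.25\ \ge\ \sum W-1.25,$$
where the sum is over the blocks of the run.

Among the first $J$ blocks, every such run except possibly the last is followed by a block with $y\ge0.3$. That block has $W\ge0.233k$, so the loss $1.25$ is at most $5.4W/k$. The total expected area is therefore at least $(1-11/k)\sum W-1.25$. Returning to slots and applying Lemma 1 proves (5).

### B. Full Power Down

**Upper bound.** If $q\ge1/2$ or $q\Delta_P\ge2$, then (2) and (3) give $\Delta_F\le\max\{4\Delta_P,\Delta_P^2\}$, which suffices. Otherwise $\delta\le1.4q$, so $\delta^2\Delta_P\le2$.

By the arithmetic–geometric mean inequality, (5) implies $(k-11)_+^2m_k\le\kappa\delta k^2\Delta_P^2$ for all $k$. Since $k^2\le(k-11)_+^2+22k$ and $m_k\le2\Delta_P$,
$$k^2m_k\le\kappa\delta k^2\Delta_P^2+44k\Delta_P .$$
Insert this into (3), using $\mathbb E[G^2]=(2-q)/q^2$:
$$\Delta_F\le\kappa\Delta_P^2\,\frac\delta2\coth\frac\delta2+22\Delta_P\le\kappa\Delta_P^2\Big(1+\frac{\delta^2}{12}\Big)+22\Delta_P\le\kappa\Delta_P^2+23\Delta_P .$$

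**Lower bound.** We show that, for any fixed finite $B$ and fixed $\gamma>0$, the source $S^{(n)}$ with $q=\gamma/n$ has
$$\Delta_F\ge(1-o(1))\,n/q\qquad(n\to\infty).\tag{9}$$

Fix $\xi>0$. Put $r=\lceil\xi n/q\rceil$ and $M=\lceil n^{7/4}\rceil$, and take $t>r+M$. By Chernoff and union bounds, the window $(t-r-M,t]$ has both of the following properties with probability $1-o(1)$:

- Every $M$ consecutive slots contain a reset and at most $2qM$ energy arrivals.
- The whole window contains at most $\xi n+n^{7/8}$ energy arrivals.

On this event, the epoch containing $t-r$ starts at a slot $t_0$ inside the window. Condition on the resets, the energy, the policy's randomization, and the residue classes of epochs before $t_0$.

Run the policy on $[t_0,t]$ assuming that it finds nothing. This determines numbers $j_1,j_2,\dots$ of listening slots in the successive epochs. Energy causality gives
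$$j_i\le B+2qM=o(n),\qquad\sum_ij_i\le(\xi+o(1))n.$$
The residue classes of these epochs are independent and uniform. The policy therefore does find nothing with probability at least $\prod_i(1-j_i/n)\ge e^{-\xi}-o(1)$.

Thus $\mathbb P[\Delta_t>\xi n/q]\ge e^{-\xi}-o(1)$, uniformly over policies and over such $t$. Summing over finite grids of $\xi$ that approximate $\int_0^\infty e^{-\xi}d\xi=1$ proves (9).

Now take $B=1$ and $\gamma=\omega$. Equation (4) with $\pi_0=1$, together with (9), gives
$$\Delta_P\le(1+o(1))\frac n2\coth\frac\omega2,\qquad\Delta_F\ge(1-o(1))\frac{n^2}\omega .$$
Choose $n=\lfloor2(1-\varepsilon)z\tanh(\omega/2)\rfloor$, let $z\to\infty$, and then let $\varepsilon\to0$. We obtain $\liminf\Phi_1(z)/z^2\ge\kappa$, which completes part 1.

## IV. The Price of Full Power Down for Finite $B_{max}$

### A. Partial Power Down

**An arbitrary source.** Let $q\le1/2$ and $k=(CB)^2$, where $C$ is a large absolute integer. For a block of $k$ gaps and $\ell$ slots, now put
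$$y=\frac{q\ell}k,\qquad W=\frac{\ell(1+y)}{4q}=\frac\ell{4q}+\frac{\ell^2}{4k}.$$

If $y>2$, the area is at least $\ell^2/(2k)\ge\frac43W$.

Suppose $1/2\le y\le2$. The energy $K$ harvested in the block is binomial, with mean $ky$ and variance at least $k/4$. Its largest atom is $O(k^{-1/2})$, so $\mathbb E|K-k|\ge3c_0\sqrt k$ for an absolute $c_0\in(0,1)$. Also $\mathbb E|K-k|\ge k|1-y|$. Weighting these bounds by $2/3$ and $1/3$ gives
$$\mathbb E\min\{k,K\}\le k\Big(\frac{1+y}2-\frac{|1-y|}6\Big)-c_0\sqrt k\le\frac{2ky}{1+y}-c_0\sqrt k .$$
In (1), we have $N+1\le\min\{k,K\}+B+1$. Take $C\ge32/c_0$, so that $B+1\le c_0\sqrt k/2$. By Jensen's inequality, the expected area is at least $(1+2\varepsilon)W$, where $\varepsilon=c_0/(6\sqrt k)$.

Finally, merge the blocks with $y<1/2$ into maximal runs. By (1), a run of length $\ell$ has expected area at least
$$\frac{\ell^2}{2(q\ell+B+1)}\ge\frac\ell{2q}-\frac B{q^2}\ge\frac43\sum W-\frac B{q^2}.$$
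The block following a run has $W\ge3k/(16q^2)$, so the loss $B/q^2$ is at most $\varepsilon W$ for that block. Lemma 1 now gives
$$\Delta_P\ge\frac{1+\varepsilon}4\Big(\frac1q+m_k\Big)\ge\frac{1+\varepsilon}2\sqrt{\frac{m_k}q}.\tag{10}$$

**The source $S^{(n)}$.** Take $q=1/n$ in (4). We bound $\pi_0$ by the standard second-moment argument for queues. The battery recursion is $Y'=Y+K-1+I-O$, where $I=\mathbf 1\{Y+K=0\}$ and $O=(Y+K-B)_+$.

Since $\mathbb E[K]=1$, stationarity gives $\mathbb E[I]=\mathbb E[O]$. Squaring $Y+K-1=Y'-I+O$ gives
$$\operatorname{Var}K=\mathbb E[I]+\mathbb E[O^2]+2(B-1)\mathbb E[O]\ge2B\,\pi_0\,\mathbb P[K=0].$$
As $n\to\infty$, $\operatorname{Var}K\to1$ and $\mathbb P[K=0]\to1/e$. Hence
$$\Delta_P\le\frac n2\Big(1+\frac{e}{(e-1)B}+o(1)\Big).\tag{11}$$

### B. Full Power Down

Since $L_j\le L_{k\lceil j/k\rceil}$, Minkowski's inequality gives $j^2m_j\le(j+k)^2m_k$. For $q\le1/2$, equations (3) and (10) yield
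$$\Delta_F\le\frac q2m_k\,\mathbb E[(G+k)^2]\le\frac{4\Delta_P^2}{(1+\varepsilon)^2}+(2k+k^2)\Delta_P .$$
For $q>1/2$, we have $\Delta_F\le4\Delta_P$. As $\varepsilon=c_0/(6CB)$, this proves the upper bound in part 2.

The lower bound follows from (11), from (9) with $\gamma=1$, and from $e/(e-1)<1.6$.

## V. The Price of Full Power Down for $B_{max}=\infty$

### A. Partial Power Down

For an arbitrary source, (2) will suffice. For $S^{(n)}$ with $q=1/n$, an unlimited battery can imitate any finite one. Letting $B$ grow in (11) gives
$$\Delta_P\le(1+o(1))\,n/2.\tag{12}$$

### B. Full Power Down

**Upper bound.** We adapt the uniform schedule with retransmissions that Feng and Yang [7] proposed for independent erasures. We make the schedule stationary and independent of the source, so that its cost can be bounded whatever the source's memory.

Choose a noninteger $\tau>(\Delta_{on}+\frac12)/q$. Divide time into frames by an independent stationary renewal process. Its frame lengths $T$ take values in $\{\lfloor\tau\rfloor,\lceil\tau\rceil\}$ and have mean $\tau$. The *ideal schedule* listens from the start of each frame until it receives an update or the frame ends.

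A frame starts in any given slot with probability $1/\tau$. The ideal schedule therefore listens in a given slot with probability at most
$$\frac1\tau\sum_{j\ge0}\mathbb P[S_{-j}=\dots=S_{-1}=0]=\frac{\Delta_{on}+\frac12}\tau<q.\tag{13}$$

Let $s$ be the latest update slot up to time $t$, and let $s-V$ be the start of its frame. The first update of that frame is received, so the ideal age at $t$ is at most $t-s+V$. By independence, $\mathbb E[V]=\mathbb E[T(T-1)]/(2\tau)\le\tau/2$. The ideal average AoI is thus at most $\Delta_{on}+\tau/2$.

It remains to enforce energy causality. Choose $\varepsilon>0$ so that the quantity in (13) is below $(1-\varepsilon)q$. Each harvested unit is used to listen immediately with probability $\varepsilon$, and otherwise joins a reserve. The node follows the ideal schedule in a frame only if the reserve holds at least $\lceil\tau\rceil$ units when the frame begins.

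The frame process is mixing, so it is jointly ergodic with the source. Withdrawals from the reserve never exceed the ideal consumption. The reserve therefore tends to infinity almost surely, and only finitely many frames are skipped. Consequently, the probability that the actual age at $t$ exceeds the ideal age tends to zero.

The immediate listening alone bounds the actual age by a stationary process. That process is integrable by (3), applied with rate $\varepsilon q$. Uniform integrability then shows that the expected excess age tends to zero.

Letting $\tau$ decrease to $(\Delta_{on}+\frac12)/q$ and using (2),
$$\Delta_F\le\Delta_{on}+\frac{\Delta_{on}+\frac12}{2q}\le\Delta_P^2+\frac32\Delta_P.\tag{14}$$

**Lower bound.** Take $S^{(n)}$ with $q=1/n$, any (F) policy, and a horizon of $h$ slots. Call an epoch *found* if the node receives one of its updates within the horizon.

Condition on all randomness except the residue class of one epoch. Suppose the policy would test $j$ distinct residues in that epoch if it kept finding nothing. The epoch is found with probability $j/n$. The expected energy spent in it is at least
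$$\sum_{i=1}^j\Big(1-\frac{i-1}n\Big)\ge\frac j2 .$$
Summing over epochs, the number $N$ of found epochs satisfies $\mathbb E[N]\le2qh/n=2h/n^2$.

Let $U$ count the slots of the horizon that lie in found epochs. Then $U$ is at most $n^{7/4}N$ plus the number of slots of the horizon in epochs longer than $n^{7/4}$. Hence $\mathbb E[U]/h\to0$ as $n\to\infty$, uniformly in $h$.

The other slots form at most $N+1$ intervals without receptions. Their area is at least $(h-U)^2/(2(N+1))$, which is jointly convex in $(U,N)$. Applying Jensen's inequality and letting $h\to\infty$ gives
$$\Delta_F\ge(1-o(1))\,n^2/4 .$$
Together with (12), this proves $\liminf\Phi_\infty(z)/z^2\ge1$ and completes the proof of the theorem. ∎

## VI. Numerical Results

The numbers in this section are evaluations of formulas, not simulations.

### A. Comparison of Battery Sizes

| $B_{max}$ | Limit points of $\Phi_B(z)/z^2$ as $z\to\infty$ |
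|---|---|
| $1$ | exactly $1.16516\ldots$ |
| $10$ | in $[2.97,\,4)$ |
| $100$ | in $[3.87,\,4)$ |
| $\infty$ | exactly $1$ |

A larger battery never increases either age, but it helps the two modes on different scales. On $S^{(n)}$ with $q=1/n$, a moderate battery already brings the (P) receiver close to $n/2$. By (9), no fixed battery improves the leading term $n^2$ of the (F) receiver. An unlimited battery lets it scan a whole period at once and space its receptions evenly, and each ability saves a factor of two.

The upper bounds also apply at finite ages. If $\Delta_P\le100$, then $\Delta_F\le13{,}952$ when $B=1$, and $\Delta_F\le10{,}150$ when $B=\infty$.

### B. Comparison with the Memoryless Source

For $B=\infty$, $\lambda=\gamma q$ with $\gamma>1$, and $q\to0$, the schemes of [1] have ages asymptotic to $(1+\gamma^{-2})/(2q)$ in mode (P) and $1/(2\gamma q^2)$ in mode (F). The ratio of the latter to the square of the former peaks at $3\sqrt3/8\approx0.65$, when $\gamma=\sqrt3$. The quadratic order is thus implicit in those formulas. By (14), no source memory can raise the order or push the leading constant above $1$.

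Sources can also be compared at equal $\Delta_{on}$. A memoryless source has $\Delta_{on}+\frac12=1/\lambda$. Any (F) policy receives its updates at rate at most $\lambda q$, so (1) gives $\Delta_F\ge(\Delta_{on}+\frac12)/(2q)$. By (14), with an unlimited battery no stationary ergodic source is worse than the memoryless one by more than a factor $1+2q$. With a fixed finite battery this fails. By (9), $S^{(n)}$ has $\Delta_F\ge(2-o(1))\Delta_{on}/q$ at $q=1/n$, whereas the policy $D_t=E_t$ achieves at most $(\Delta_{on}+\frac12)/q$ on a memoryless source.

## VII. Conclusion

Under Bernoulli harvesting and any independent stationary ergodic source, switching off the update detector raises the optimal age to at most four times its square. The sharp leading constants are $\kappa\approx1.165$ for a unit battery and $1$ for an unlimited one. Our lower bounds on $\Delta_P$ hold even if the whole source is revealed, so the same guarantees apply against a receiver that knows all update times in advance. For $1<B_{max}<\infty$, we have determined only the order $1/B_{max}$ of the distance from $4$. The exact constants for these battery sizes remain open.
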